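# ON THE TOPOLOGICAL CLASSIFICATION OF ISOLATED CRITICAL POINTS OF NON-SMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\varphi$ be a continuous functional on a complete separable metric ANR, and let $x_0$ be an isolated critical point, in the sense of the weak slope, near which the Palais-Smale condition holds. We prove that the pro-homotopy type of $\{\varphi<\varphi(x_0)\}$ at $x_0$ is a complete invariant, under homeomorphic changes of variables, of the germ of $\varphi(x)-\varphi(x_0)+\|y\|^2$, $y\in\ell^2$. This gives a necessary and sufficient condition for that germ to satisfy a Morse lemma. We also treat compact isolated critical sets. For $C^1$ functionals with derivative of class $(S)_+$ on infinite-dimensional separable reflexive Banach spaces, the classification of isolated critical points holds without the added variable $y$.

## 1. Normal forms for continuous functionals.

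The Morse index of a non-degenerate critical point plays two roles. It tells which min-max procedures can produce the point. Through the Morse lemma, it also determines the functional near the point up to a change of variables. In the absence of second derivatives, the first role was taken over by Hofer's points of mountain pass type [17] and, for continuous functionals and higher indices, by the topological indices of Fang [12]. Hofer's condition and Fang's indices sad and Ord are all read off the sets $V\cap\{\varphi<\varphi(x_0)\}$, where $V$ is a small neighborhood of $x_0$. We show that these sets can play the second role as well, under a Palais-Smale condition and after a positive square in infinitely many variables has been added.

The infinite-dimensional normal forms known to us need much more structure. The splitting lemma of Gromoll and Meyer [15] and its Banach space versions (see Feehan [13]) use a Hessian. The non-smooth versions of Duc, Hung and Khai [10] and of Lu [19] use directional derivatives and monotonicity or second order conditions along a linear splitting. Where such tools fail, one has worked with deformations and critical groups, as in Uhlenbeck [25] and Corvellec [6]. In finite dimensions, topological types of isolated critical points were studied by King [18]. Our answer is closer in spirit to Chapman's complement theorem [4], in which a shape invariant determines a homeomorphism type.

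This section contains the statements and a deformation lemma. In Section 2, we turn level-preserving homotopy equivalences into level-preserving homeomorphisms. In Section 3, we apply this to epigraphs and obtain the classification. In Section 4, we remove the added variable for functionals of class $(S)_+$.

Throughout, $X$ and $X'$ are complete separable metric spaces which are absolute neighborhood retracts (ANRs), for instance closed convex subsets of separable Banach spaces. The functionals $\varphi:X\to\mathbb R$ and $\psi:X'\to\mathbb R$ are continuous, as are all maps. We write
$$H=\ell^2,\qquad I=[0,1],\qquad (\varphi\oplus q)(x,y)=\varphi(x)+\|y\|^2\quad\text{on }X\times H.$$
The weak slope $|d\varphi|(x)$ of [9] is the supremum of those $\sigma\ge0$ for which some deformation $\mathcal H(v,s)$, defined for $v$ near $x$ and small $s\ge0$, moves $v$ by at most $s$ and lowers $\varphi$ by at least $\sigma s$. It is lower semicontinuous, and it equals $\|\varphi'(x)\|$ for $C^1$ functionals on Banach spaces. Its zeros are the critical points.

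DEFINITION 1.1. Let $K\subseteq X$ be compact and nonempty, and put $\rho=\operatorname{dist}(\cdot,K)$. We call $K$ *strongly isolated* if there is $r_0>0$ such that
$$\inf\{|d\varphi|(x)\,;\ r\le\rho(x)\le r_0\}>0\quad\text{for all }r\in(0,r_0).$$

This holds if $K$ has a closed neighborhood which contains no critical point outside $K$ and on which $\varphi$ satisfies the Palais-Smale condition. It also holds if $K$ is a single regular point.

DEFINITION 1.2. The pairs $(\varphi,K)$ and $(\psi,K')$ are *topologically equivalent* if there is a homeomorphism $h$ between open neighborhoods of $K$ and $K'$ with $h(K)=K'$ and $\psi\circ h=\varphi$. They are *stably equivalent* if $(\varphi\oplus q,K\times0)$ and $(\psi\oplus q,K'\times0)$ are topologically equivalent.

The deformations of non-smooth critical point theory are not invertible, and they lead to an apparently much weaker relation.

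DEFINITION 1.3. A map $f$ from a neighborhood of $K$ into $X'$ is *descending* if $f(K)\subseteq K'$ and $\psi\circ f\le\varphi$. It is a *descending equivalence* if there is a descending map $g$ in the opposite direction such that, near $K$ and $K'$, the maps $gf$ and $fg$ are homotopic to the identities through descending maps fixing $K$, respectively $K'$, pointwise.

THEOREM 1.4. *Let $K$ and $K'$ be strongly isolated for $\varphi$ and $\psi$. Then $(\varphi,K)$ and $(\psi,K')$ are stably equivalent if and only if there is a descending equivalence between them.*

When $K=\{x_0\}$, we always normalize $\varphi(x_0)=0$ and write
$$G=\{\varphi<0\},\qquad G(\epsilon)=G\cap B(x_0,\epsilon).$$

DEFINITION 1.5. Two inverse sequences of spaces $(A_n)$ and $(B_n)$ have the same *pro-homotopy type* if, after passing to subsequences, there are maps
$$A_1\leftarrow B_1\leftarrow A_2\leftarrow B_2\leftarrow\cdots \tag{1.1}$$
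such that the composite of any two consecutive ones is homotopic to the corresponding bonding map. The *lower link* of $x_0$ is the pro-homotopy type of $(G(1/n))_n$, bonded by inclusions. If it is the type of a constant sequence $L=L=\cdots$, we say that $x_0$ is *tame with lower link $L$*.

Here is the main result. It does not assume tameness.

THEOREM 1.6 (CLASSIFICATION). *Let $x_0$ and $x_0'$ be strongly isolated for $\varphi$ and $\psi$. Then $(\varphi,x_0)$ and $(\psi,x_0')$ are stably equivalent if and only if they have the same lower link.*

COROLLARY 1.7 (MORSE LEMMA). *Let $x_0$ be strongly isolated and let $k\ge0$.*

*(1) The germ of $\varphi\oplus q$ at $(x_0,0)$ is topologically equivalent to that of $\|y\|^2-|z|^2$ at the origin of $\mathbb R^k\times H$ if and only if the lower link of $x_0$ is $S^{k-1}$, where $S^{-1}=\emptyset$.*

*(2) It is topologically equivalent to a nonzero linear form on $H$ if and only if the lower link is a point. This is the case whenever $|d\varphi|(x_0)>0$.*

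Recall that $\varphi'$ is *of class $(S)_+$* if $x_n\rightharpoonup x$ and $\limsup\langle\varphi'(x_n),x_n-x\rangle\le0$ imply $x_n\to x$. The standard examples are the functionals of $p$-Laplace equations, $1<p<\infty$, with subcritical nonlinearity on a bounded domain.

THEOREM 1.8. *Let $E$ be an infinite-dimensional separable reflexive Banach space. Let $\varphi$ be $C^1$ near $0\in E$, with $\varphi(0)=0$. Suppose that, on a closed ball about $0$, $\varphi'$ is of class $(S)_+$ and vanishes at most at $0$. Then $\varphi$ and $\varphi\oplus q$ are topologically equivalent at the origin. Two such functionals, on the same space or on different spaces, are topologically equivalent at the origin if and only if they have the same lower link.*

REMARK 1.9. (a) Mere isolation is not enough in Theorem 1.6. The functional $\sum y_i^2/i^2$ on $H$ has empty lower link. It is not stably equivalent to $\|y\|^2$, since every neighborhood of $0$ contains a minimizing sequence that does not converge.

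(b) Condition $(S)_+$ cannot be replaced by the Palais-Smale condition in Theorem 1.8. The lower link of $-\|y\|^2$ on $H$ is a point, but a strict maximum is not equivalent to a linear form.

The classification uses the weak slope only through the next lemma.

LEMMA 1.10. *Let $K$ be strongly isolated and $0<r\le r_0/8$. There are a map $\eta:X\times I\to X$ and a continuous strictly increasing function $m$ on $[0,r]$, with $0\le m(u)\le u$, such that*

*(i) $d(\eta(x,s),x)\le s\rho(x)/2$ and $\varphi(\eta(x,s))\le\varphi(x)$;*

*(ii) $\varphi(\eta(x,s))\le\varphi(x)-s\,m(\rho(x))$ if $\rho(x)\le r$.*

PROOF. We use the deformation theorem of [8, Theorem 2.11]. It says that if $C$ is closed and $|d\varphi|>\sigma$ at all points within distance $\delta$ of $C$, then there is a deformation $X\times[0,\delta]\to X$ which at time $s$ moves points by at most $s$, does not increase $\varphi$, and lowers $\varphi$ by at least $\sigma s$ on $C$.

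Put $a_n=2^{-n}r$. For $n\ge0$, apply the theorem to $C_n=\{a_n/4\le\rho\le4a_n\}$ and $\delta_n=a_n/8$, obtaining $\eta_n$ and $\sigma_n>0$. Let $\chi_n$ be the piecewise linear tent function of $\rho(x)$ with peak $1$ at $a_n$ and support $[a_{n+1},a_{n-1}]$. For $a_{n+1}\le\rho(x)\le a_n$, set
$$\eta(x,s)=\eta_{n+1}\big(\eta_n(x,s\delta_n\chi_n),\,s\delta_{n+1}\chi_{n+1}\big).$$
Set $\eta(x,s)=\eta_0(x,s\delta_0\chi_0)$ if $\rho(x)\ge r$, and $\eta(x,s)=x$ on $K$. Then (i) holds, and $\eta$ is continuous. In the displayed formula $x\in C_n$ and the intermediate point lies in $C_{n+1}$. So $\varphi$ drops by at least $s\min\{\sigma_n\delta_n,\sigma_{n+1}\delta_{n+1}\}$, and we choose $m$ below these bounds. ∎

## 2. Spaces over the real line.

2.1. *Preliminaries.* We use the following classical facts (see [3]). Every Polish space embeds in $H$ as a closed set. Maps from a closed subset of a metrizable space into a convex subset of a Fréchet space extend to the whole space (Dugundji). The unit sphere $S$ of $H$ and all infinite-dimensional separable Fréchet spaces are homeomorphic to $H$ (Klee, Anderson, Kadec).

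A *space over $\mathbb R$* is a metrizable space with a continuous real function, called the *level*. Maps and homotopies between such spaces are required to preserve the level.

DEFINITION 2.1. A *fibred ANR* is a Polish space $P$ over $\mathbb R$ such that every map into $P$ from a closed subset of a space over $\mathbb R$ extends to a neighborhood of that subset.

This property passes to open subsets, to retracts, and to products with intervals or separable Fréchet spaces. It is also a local property of $P$. Hanner's proof of this for ANRs [16] only restricts, extends and pastes maps, so it applies unchanged over $\mathbb R$.

DEFINITION 2.2. A *control* on $P$ is a continuous function $\kappa=(\kappa',\kappa''):P\to H\times(0,\infty)$. We write $z_n\rightsquigarrow a$, and call $(z_n)$ an *end sequence*, if $\kappa(z_n)\to(a,0)$. An open subset of $P$ is *full* if it contains a tail of every end sequence.

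A *controlled map* from $P$ to $P'$ is a map $f$ defined on a full set such that
$$z_n\rightsquigarrow a\iff f(z_n)\rightsquigarrow a.$$
A homotopy $k_\theta$ defined on a full set is *controlled* if $z_n\rightsquigarrow a\iff k_{\theta_n}(z_n)\rightsquigarrow a$ for every choice of $\theta_n\in I$.

We control $P\times H$ through its first factor. We write $P\approx P'$ if there is a controlled homeomorphism between full subsets of $P\times H$ and $P'\times H$.

The relation $\approx$ is an equivalence relation. It depends on $\kappa$ only through $\rightsquigarrow$, and $P\approx O$ for every full $O\subseteq P$. By continuity of $\kappa$,
$$\text{if }B\subseteq P\text{ contains no end sequence, then }P\setminus\overline B\text{ is full.}\tag{2.1}$$
By normality of $H\times[0,\infty)$, every full set contains the closure of a full set.

THEOREM 2.3. *Let $P$ and $P'$ be controlled fibred ANRs. Suppose there are controlled maps $f$ from $P$ to $P'$ and $g$ from $P'$ to $P$ such that $gf$ and $fg$ are joined to the identities by controlled homotopies. Then $P\approx P'$.*

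This is a fibred germ version of the homotopy classification of Hilbert manifolds; compare Ferry's controlled version [14]. We need two lemmas.

2.2. *The factor theorem.* The first lemma is Toruńczyk's factor theorem [23] with parameters. Fibred results of this kind are due to Toruńczyk and West; see [24] and [5]. We give a direct proof, based on Toruńczyk's idea of iterating the retraction.

LEMMA 2.4. *Let $Y$ be metrizable, and let $\pi$ be a retraction of $Y\times H$ onto $W$ which preserves the $Y$-coordinate. Then there is a homeomorphism $W\times H\to Y\times H$ which preserves the $Y$-coordinate.*

PROOF. Give $\Omega=Y\times H$ the sum metric. Points that are compared below always lie in one fibre. A positive function that is locally bounded away from zero has a positive $1$-Lipschitz minorant. So we can choose positive $1$-Lipschitz functions $\epsilon_0=1,\epsilon_1,\dots$ on $\Omega$ with $\epsilon_{k+1}\le\epsilon_k/4$ and
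$$\|a-b\|\le\epsilon_{k+1}(a)\ \Longrightarrow\ \|\pi a-\pi b\|\le\epsilon_k(\pi a).$$
Let $\vartheta_a$ be the homeomorphism of $[0,\infty)$ which sends $\epsilon_k(a)$ to $2^{-k}$, is affine between these points, and is the identity on $[1,\infty)$. Let $\Lambda_a(b)$ be the vector with the direction of $b-a$ and length $\vartheta_a(\|b-a\|)$. Then $\Lambda_a$ maps the fibre homeomorphically onto $H$. Both it and its inverse are jointly continuous in $a$ and the argument.

Put $\delta(a,b)=\min\{1,\|\Lambda_a(b)\|\}$, so that $\delta(a,b)\ge\min\{1,\|a-b\|\}$. If $\delta(a,b)\le2^{-k-1}$, then $\delta(b,a)$ and $\delta(\pi a,\pi b)$ are at most $2^{-k}$. If also $\delta(b,c)\le2^{-k-1}$, then $\|a-c\|\le3\epsilon_{k+1}(a)$, so $\delta(a,c)\le2^{-k}$. Hence
$$\delta(b,a)\le4\delta(a,b),\quad \delta(\pi a,\pi b)\le4\delta(a,b),\quad \delta(a,c)\le4\max\{\delta(a,b),\delta(b,c)\}.\tag{2.2}$$

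We describe a sequence $(a_n)_{n\ge0}$ in a fibre in two ways. First, it is freely determined by $a_0$ and the vectors $v_n=8^n\Lambda_{\pi a_n}(a_{n+1})$. Second, if it converges to $w\in W$, it is determined by $w$ and the vectors $u_n=8^n\Lambda_w(a_n)$. Put $\alpha_n=\delta(\pi a_n,a_{n+1})$ and $\beta_n=\delta(w,a_n)$.

Every $(w,u)\in W\times\ell^2(H)$ defines a sequence converging to $w$. Since $\pi w=w$, (2.2) gives
$$\alpha_n\le64(\beta_n+\beta_{n+1}).\tag{2.3}$$
Thus $v\in\ell^2(H)$.

Conversely, let $v\in\ell^2(H)$ and put $A_n=\sum_{i\ge n}4^{i-n}\alpha_i$. By (2.2), $\delta(\pi a_i,\pi a_{i+1})\le4\alpha_i$, and so $\delta(\pi a_n,\pi a_l)\le16A_n$ for $l>n$. Therefore $\pi a_n$ converges to some $w\in W$, and
$$8^n\beta_{n+1}\le256\cdot8^nA_n=256\sum_{i\ge n}2^{n-i}\,8^i\alpha_i.\tag{2.4}$$
Thus $a_n\to w$, and $u\in\ell^2(H)$ by Young's inequality.

We have obtained a bijection $W\times\ell^2(H)\to\Omega\times\ell^2(H)$ over $Y$. A convergent sequence of data on either side has uniformly small $\ell^2$-tails. By (2.3) and (2.4), so has its image. Along such a sequence $\pi a_n\to w$ uniformly, so $w$ and each individual coordinate converge. Hence the bijection is a homeomorphism. Finally, $\ell^2(H)\cong H\times\ell^2(H)\cong H$. ∎

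LEMMA 2.5. *Let $Y$ be a controlled fibred ANR and $Y_0$ a closed subspace. Let $k_\theta$ be a controlled homotopy in $Y$ such that, wherever defined, $k_0=\mathrm{id}$, $k_\theta$ fixes $Y_0$ pointwise, $k_1$ has values in $Y_0$, and $k_1k_\theta=k_1$. Then $Y\approx Y_0$.*

PROOF. Write $\pi=k_1$. Let $O$ be the domain of $k$, and let $B$ be the set of points of $O$ whose tracks leave $O$. The set $\pi(B)$ contains no end sequence. By (2.1), $\pi^{-1}(Y\setminus\overline{\pi(B)})$ is full, and it is invariant under $k$. We may therefore assume that $k$ is defined on all of $Y$.

Let $W$ be the Polish space of paths $c:I\to Y$ of constant level such that $c(1)\in Y_0$ and
$$\|\kappa(\pi c(\alpha))-\kappa(\pi c(\beta))\|<\tfrac12\kappa''(\pi c(\alpha))\quad\text{for all }\alpha,\beta\in I.\tag{2.5}$$
Let $e_0:W\to Y$ and $e_1:W\to Y_0$ be the endpoint maps. By (2.5), $e_0(c_n)\rightsquigarrow a$ if and only if $e_1(c_n)\rightsquigarrow a$.

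We claim that both maps have the following property. Given a map from a metrizable space $T$ to the base, every lift to $W$ over a closed set $T_0$ extends to a lift over $T$.

First we extend over a neighborhood. For $e_0$, extend the terminal point near $T_0$ into $Y_0$, which is a retract of $Y$. For $e_1$, extend the initial point into $Y$. The paths are now prescribed on $T_0\times I$ and at both ends. Since $Y$ is a fibred ANR and $I$ is compact, they extend over a neighborhood of $T_0$. Condition (2.5) is open, so it holds on a smaller neighborhood.

Next, $W$ deforms fibrewise onto a section of either map. For $e_1$, use $c(\theta+(1-\theta)\alpha)$. For $e_0$, use first $k_{\theta\alpha}(c(\alpha))$ and then $k_\alpha(c((1-\theta)\alpha))$. These deformations preserve (2.5). With a Urysohn function as time parameter, they join the local lift to the lift given by the section. This proves the claim.

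Embed $W$ in $Y\times H$ as a closed set with first coordinate $e_0$. The claim gives a retraction onto $W$ over $Y$. By Lemma 2.4, $W\times H\cong Y\times H$ over $Y$. Likewise $W\times H\cong Y_0\times H$ over $Y_0$. The composite homeomorphism preserves levels and is controlled. ∎

2.3. *The telescope.* We adapt Mather's trick [20]: the doubly infinite mapping telescope of $\cdots\to P\to P'\to P\to\cdots$ can be compared with both $P$ and $P'$.

PROOF OF THEOREM 2.3. Embed $P$ and $P'$ as closed subsets of $\mathbb R\times H$, with the level $t$ as first coordinate. All coordinates $x_j\in H$ below share one level $t$, which we omit from the notation.

Restrict the given maps and homotopies to closures of smaller full sets and extend them by Dugundji's theorem. We may then assume that $f$, $g$ and the two homotopies are defined on all of $\mathbb R\times H$, and are controlled on full sets $D\subseteq P$ and $D'\subseteq P'$. Denote the first homotopy by $h_\lambda$, with $h_0=gf$ and $h_1=\mathrm{id}$ everywhere. Put $(f_j,D_j)=(f,D)$ for even $j$, and $(f_j,D_j)=(g,D')$ for odd $j$.

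We define two spaces of points $(s,\lambda,x)\in\mathbb R\times I\times H^{\mathbb Z}$.

In $Z_1$, the *active* indices are the even $j\ge s$ and the odd $j\ge s+\lambda$. We require
$$x_{j+1}=f_j(x_j)\ \text{ for active }j,\qquad x_j\in D_j\ \text{ for active }j\le s+4.$$

In $Z_2$, the active indices are the even $j\ge s$. We require
$$(x_{j+1},x_{j+2})=\big((1-\lambda)f(x_j),\,h_\lambda(x_j)\big)\ \text{ for active }j,\qquad x_j\in D\ \text{ for active }j\le s+4.$$

Both are $G_\delta$ sets, hence Polish. The coordinate with the least active index is called the *leading* one. For even $j$ let $b_j=(1-|j-s-2|/2)^+$, so that $\sum b_j=1$. We control both spaces by
$$\kappa'=\sum_j b_j\,\kappa'(x_j),\qquad \kappa''=\sum_j b_j\,\|\kappa(x_j)-(\kappa',0)\|.$$
Some $b_j$ is at least $1/2$, and the active coordinates with $j\le s+4$ are linked by controlled maps or homotopies. Hence a sequence in $Z_1$ or $Z_2$ satisfies $z_n\rightsquigarrow a$ exactly when its leading coordinates do.

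CLAIM 1. *The spaces $Z_1$, $Z_2$ and their slices $Z_i^\lambda$ at $\lambda=0,1$ are fibred ANRs.*

Let $j$ be the least active index at a point of $Z_1$. Nearby it is $j$, $j+1$ or $j+2$. So the point has an open neighborhood of the form
$$\{(\sigma,c)\in\Sigma_2\times C_2\,;\ c\in C_i\text{ whenever }\sigma\in\Sigma_i,\ i=0,1\}.\tag{2.6}$$
Here $\Sigma_2$ is a convex neighborhood of $(s,\lambda)$, and $\Sigma_0\subseteq\Sigma_1$ are the closed subsets where $j$ and $j+1$ are active. The spaces $C_0\subseteq C_1\subseteq C_2$ are defined by imposing the requirements that hold at the given point only from the index $j+i$ on. Thus $C_i$ is homeomorphic to an open subset of $D_{j+i}\times H^{\mathbb N}$, and it is a fibred ANR. The other spaces have the same local form. For $Z_2$ we count $\lambda$ as a coordinate of $c$.

Consider a map into (2.6) from a closed set $A\subseteq T$. Extend $\sigma$ over $T$, and put $T_i=\sigma^{-1}(\Sigma_i)$ and $T_{-1}=\emptyset$. For $i=0,1,2$ in turn, extend $c$ from $T_{i-1}\cup(A\cap T_i)$ to an open neighborhood in $T_i$, with values in $C_i$, and delete the rest of $T_i$ from $T$. Each deleted set is closed and misses $A$. This proves Claim 1, since the property is local.

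CLAIM 2. *We have $Z_i^0\approx Z_i\approx Z_i^1$ for $i=1,2$.*

On $Z_1$, use the homotopies
$$(s,\ \lambda+\theta(1-\lambda),\ x)\qquad\text{and}\qquad(s+\theta\lambda,\ (1-\theta)\lambda,\ x).$$
Neither activates a new index, so the equations are preserved.

On $Z_2$, fix $\lambda_*\in\{0,1\}$, and let $\lambda(u)$ move at unit speed from $\lambda$ to $\lambda_*$. At time $u=\theta|\lambda-\lambda_*|$, send $(s,\lambda,x)$ to $(s+u,\lambda(u),x')$. Here $x'$ agrees with $x$ up to and including the leading coordinate, and for even $j\ge s$,
$$(x'_{j+1},x'_{j+2})=\big((1-\mu_j)f(x'_j),\,h_{\mu_j}(x'_j)\big),\qquad \mu_j=\lambda(\min\{u,j-s\}).$$
The equations of $Z_2$ hold at the new point. The formula is continuous where $s$ crosses an even integer $j$, because $\mu_j=\lambda$ when $s=j$. Moving for time $u$ and then for time $u'$ is the same as moving for time $u+u'$.

Thus all four homotopies satisfy $k_1k_\theta=k_1$. The set of points whose tracks violate a membership requirement contains no end sequence. By (2.1), the homotopies are defined on full sets. They are controlled, because the new leading coordinate arises from the old one by at most two of the maps $f$, $g$, $h_\mu$, applied on $D$ or $D'$. Lemma 2.5 gives Claim 2.

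The spaces $Z_1^1$ and $Z_2^0$ have the same equations, so by (2.1) they have a common full subset. In $Z_2^1$, all even coordinates from the leading one on equal a single point $x_\infty\in D$, and the odd coordinates between them vanish. Move all even coordinates linearly to $x_\infty$ and all odd ones to $0$, and then move $s$ linearly to $0$. Lemma 2.5 gives $Z_2^1\approx D$. Therefore
$$Z_1^0\approx Z_1^1\approx Z_2^0\approx Z_2^1\approx P.$$
Shifting $s$ and the indices by $1$ exchanges the roles of $P$ and $P'$ in $Z_1^0$ and preserves $\rightsquigarrow$. Hence also $Z_1^0\approx P'$. ∎

## 3. Classification of critical sets and critical points.

3.1. *The case of a compact set.* Let $K$ be strongly isolated. Take $r,\eta,m$ from Lemma 1.10, and write $m(x)$ for $m(\rho(x))$ and $\Delta=\eta(\cdot,1)$. Put
$$U=\{\rho<r\},\qquad N=\{(x,t)\in U\times\mathbb R\,;\ \varphi(x)\le t\}.$$
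The level on $N$ is $t$. We identify $K$ with the graph of $\varphi|_K$ and put $N^*=N\setminus K$. For $z=(x,t)\in N$, let
$$\omega(z)=t-\varphi(x),\qquad \gamma(z)=\omega(z)+\rho(x).$$
Thus $\omega$ vanishes on the whole graph of $\varphi$, while $\gamma$ vanishes only on $K$. For a continuous function $\chi\ge0$ on a space $Y$, we use the variable product of Anderson and Schori [1],
$$Y[\chi]=\{(z,w)\in Y\times H\,;\ w=0\text{ or }\|w\|<\chi(z)\}.$$

LEMMA 3.1. *The space $N^*$ is a fibred ANR.*

PROOF. Let $(x,t)$ map a closed set $A\subseteq T$ into $N^*$, with $t$ defined on all of $T$. Extend $x$ near $A$ into the ANR $U$. The inequality $\varphi(x)-t<m(x)$ holds on $A$, hence near $A$. There the function $s=(\varphi(x)-t)^+/m(x)$, taken as $0$ where $m(x)=0$, is continuous with values in $I$. The map $(\eta(x,s),t)$ extends the given one, and near $A$ it has values in $N^*$. ∎

The next proposition is the main step. It shows that, once the square has been added, the regular points of the graph behave like interior points of the epigraph.

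PROPOSITION 3.2. *The pair $(\varphi\oplus q,K\times0)$ is topologically equivalent to the level function of $N[\gamma]$ at $K\times0$.*

PROOF. Let $b$ be a homeomorphism of $S$ onto the open unit ball of $H$. The map
$$(x,y)\longmapsto\big((x,\varphi(x)+\|y\|^2),\ \|y\|^2\,b(y/\|y\|)\big),$$
with last entry $0$ for $y=0$, is a homeomorphism of $U\times H$ onto $N[\omega]$. It carries $\varphi\oplus q$ to the level. It remains to compare $N[\omega]$ with $N[\gamma]$.

For $\chi=\omega,\gamma$, let $P_\chi=\{(z,v)\,;\ z\in N,\ 0<v<\chi(z)\}$. These sets are open in $N^*\times\mathbb R$, so they are fibred ANRs. Control both by $(\iota(z),v)$, where $\iota$ is a closed embedding of $N$ in $H$. In polar coordinates,
$$N[\chi]\setminus(N\times0)=P_\chi\times S\cong P_\chi\times H,$$
and the end sequences are those that converge to a point of $N\times0$.

For $(z,v)\in P_\gamma$ with $z=(x,t)$ and $\rho(x)+v<r$, put $u=v/\gamma(z)$. Define $k_\theta(z,v)=(z_\theta,v_\theta)$ by
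$$z_\theta=(\eta(x,\theta u),t),\qquad v_\theta=(1-\theta)v+\tfrac12\theta u\,(\omega(z)+m(x)).$$
By Lemma 1.10,
$$0<v_1\le v_\theta\le(1-\theta/2)v<(1-\theta/2)\gamma(z)\le\gamma(z_\theta),\qquad \omega(z_\theta)\ge\omega(z)+\theta u\,m(x).$$
Hence $k_\theta$ has values in $P_\gamma$ and maps points of $P_\omega$ into $P_\omega$. Moreover $\omega(z_1)\ge2v_1$, so $k_1$ has values in $P_\omega$.

We check that $k$ is controlled. It moves $x$ by at most $u\rho(x)\le v$, which gives one implication. Conversely, suppose that $k_{\theta_n}(z_n,v_n)\to(z,0)$. Then $u_n\omega(z_n)\to0$ and $u_nm(x_n)\to0$. The second limit forces $u_n\rho(x_n)\to0$. Hence $z_n\to z$ and $v_n=u_n\gamma(z_n)\to0$.

Theorem 2.3, applied to the inclusion and $k_1$, gives $P_\omega\approx P_\gamma$. The resulting homeomorphism extends by the identity on $N\times0$ to a level-preserving homeomorphism between open neighborhoods of $N\times0$ in $N[\omega]$ and $N[\gamma]$. ∎

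PROOF OF THEOREM 1.4. The inclusion $X\to X\times H$ is a descending equivalence, and so is every topological equivalence. This proves necessity.

Conversely, let $f$ and $g$ be inverse descending equivalences. Then $f|_K$ is a homeomorphism onto $K'$, and $\psi\circ f=\varphi$ on $K$. Use primes for the objects associated with $\psi$. Choose maps $\iota:X\to H$ and $\iota':X'\to H$ which are injective on $K$ and $K'$ and satisfy $\iota'f=\iota$ on $K$. Control $N^*$ by $(\iota(x),\gamma(z))$, and $N'^*$ likewise. By compactness, the end sequences are those that converge to a point of $K$ or $K'$.

Let $f_\theta$ be any homotopy of descending maps that agree with $f$ on $K$. We claim that
$$(x,t)\longmapsto(f_\theta(\Delta x),t)\tag{3.1}$$
is a controlled homotopy from $N^*$ to $N'^*$. It is defined near $K$, and at the image point we have
$$\omega'\ge\omega(x,t)+m(x)>0.$$
If $z_n\to a\in K$, the images tend to $f(a)$ by continuity. If the images tend to $f(a)$, the inequality gives $\gamma(z_n)\to0$. Every subsequence of $(z_n)$ then has a cluster point $b\in K$, and $f(b)=f(a)$. So $z_n\to a$, and the claim follows. The same argument applies to descending homotopies in $X$ or $X'$ that fix $K$ or $K'$.

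In particular, $f\Delta$ and $g\Delta'$ induce controlled maps. Their composite $g\Delta'f\Delta$ is joined to $gf\Delta$, and then to $\Delta$, by homotopies of the form (3.1). The homotopy $(\eta(x,s),t)$ joins $\Delta$ to the identity, and it is controlled by Lemma 1.10(i). The other composite is treated in the same way. Theorem 2.3 gives $N^*\approx N'^*$.

Rescaling the fibres identifies $N[\gamma]\setminus(K\times0)$ with $N^*\times H$. End sequences correspond to sequences converging to points of $K\times0$. Our homeomorphism therefore extends by $f|_K$ to a level-preserving homeomorphism between neighborhoods of $K\times0$ in $N[\gamma]$ and of $K'\times0$ in $N'[\gamma']$. Proposition 3.2 completes the proof. ∎

3.2. *The case of a point.* Let $K=\{x_0\}$. We must recover the descending equivalence class from the lower link, which records no values of $\varphi$.

Consider spaces equipped with a decreasing sequence of subsets. Call a map *admissible* if it is defined on one of these subsets, and every subset of the target sequence contains the image of some subset of the source sequence. Admissible homotopies are defined in the same way. We equip $G$ with the sets $G(1/n)$. The following lemma is a standard fact about towers; compare [11].

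LEMMA 3.3. *If $x_0$ and $x_0'$ have the same lower link, then $G$ and $G'$ are homotopy equivalent through admissible maps and homotopies.*

PROOF. The telescope of an inverse sequence is the chain of mapping cylinders of its bonding maps, equipped with its tails. Cylinders of homotopic maps are homotopy equivalent relative to both ends. So are the cylinder of a composite and the union of the cylinders of its factors. Hence the admissible homotopy type of a telescope is unchanged if we pass to a subsequence or change the bonding maps by homotopies. By (1.1), the telescopes of the two links are admissibly equivalent.

The telescope of $(G(1/n))$ is the union of the pieces $G(1/n)\times[n-1,n]$. Its projection to $G$ has the admissible homotopy inverse $x\mapsto(x,1/(2\rho(x)))$. The required homotopy is linear in the second variable. ∎

Part (b) of the next lemma is a local form of the second deformation lemma; compare [7].

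LEMMA 3.4. *(a) There is a map $R(x,b)$, defined for $x\in G$ near $x_0$ and small $b\ge0$, with $\varphi(R(x,b))<-b$. The point $x$ is joined to $R(x,b)$ by a path in $\{\varphi\le\varphi(x)\}$ which depends continuously on $(x,b)$ and shrinks to $x_0$ as $(x,b)\to(x_0,0)$.*

*(b) Near $x_0$, the identity is homotopic, through descending maps fixing $x_0$, to a map $J$ with values in $G\cup\{x_0\}$.*

PROOF. Put $\zeta(x,n+s)=\eta(\Delta^nx,s)$ for integers $n\ge0$ and $s\in I$. Let $p(x,\cdot)$ be the piecewise linear function with $p(x,n)=\varphi(\Delta^nx)$. It is nonincreasing, and $\varphi(\zeta(x,\tau+1))\le p(x,\tau)$. For $\epsilon\le r/2$,
$$\rho(x)<\epsilon,\quad \varphi(x)-p(x,\tau)<m(\epsilon)\quad\Longrightarrow\quad \zeta(x,[0,\tau+1])\subseteq B(x_0,4\epsilon).\tag{3.2}$$
Indeed, the step taken from the first iterate outside $B(x_0,\epsilon)$ would lower $\varphi$ by at least $m(\epsilon)$. So $\rho(\Delta^ix)<\epsilon$ for $i<\lfloor\tau\rfloor$. Three further steps multiply $\rho$ by at most $(3/2)^3<4$.

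For $x\ne x_0$, let $\tau(x,b)\in[0,\infty]$ be the first time at which
$$p(x,\tau)+b+\rho(x)e^{-\tau}\le0.$$
The left side is continuous and strictly decreasing in $\tau$, so $\tau(x,b)$ is continuous. For finite $\tau\le\tau(x,b)$ we have
$$\varphi(x)-p(x,\tau)\le|\varphi(x)|+b+\rho(x).$$
By (3.2), the path $\zeta(x,\cdot)$, followed up to time $\tau(x,b)+1$, shrinks to $x_0$ as $(x,b)\to(x_0,0)$.

Suppose that $(x,b)$ is near $(x_0,0)$ and $\tau(x,b)=\infty$. Then the orbit stays in $U$ and $\sum m(\Delta^nx)<\infty$. Hence $\Delta^nx\to x_0$ and $\varphi(x)\ge0$. So $\tau(x,b)$ is finite for $x\in G$, and $R(x,b)=\zeta(x,\tau(x,b)+1)$ satisfies (a).

For (b), put
$$k(x,\sigma)=\zeta\big(x,\min\{\sigma,\tau(x,0)+1\}\big),\qquad \sigma\in[0,\infty],$$
with the value $x_0$ if $x=x_0$ or if the minimum is infinite. Continuity remains to be checked only at points $(x,\infty)$ with $\tau(x,0)=\infty$. Given $\epsilon$, choose $n$ with
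$$\rho(\Delta^nx)<\epsilon,\qquad |\varphi(\Delta^nx)|+\rho(x)e^{-n}<m(\epsilon).$$
For $y$ near $x$ the same inequalities hold, and $\tau(y,0)>n$. Applying (3.2) to $\Delta^ny$ gives $k(y,\sigma)\in B(x_0,4\epsilon)$ for all $\sigma\ge n$. So $k$ is continuous, and we take $J=k(\cdot,\infty)$. ∎

PROOF OF THEOREM 1.6. A descending equivalence restricts to maps as in (1.1). So stably equivalent points have the same lower link.

Conversely, let $f$ and $g$ be the admissible equivalences of Lemma 3.3. Put
$$\tilde f(x)=R'(f(x),-\varphi(x)),\qquad \tilde g(y)=R(g(y),-\psi(y)).$$
By Lemma 3.4(a), these maps are admissibly homotopic to $f$ and $g$, and they satisfy $\psi\circ\tilde f\le\varphi$ and $\varphi\circ\tilde g\le\psi$.

Let $c(x,\theta)$ be an admissible homotopy from $x$ to $\tilde g\tilde f(x)$. Take the path $R(c(x,\theta),-\varphi(x))$, and attach at its two ends the paths of Lemma 3.4(a). This joins $x$ to $\tilde g\tilde f(x)$ inside $\{\varphi\le\varphi(x)\}$. The same construction applies to $\tilde f\tilde g$. All these maps and homotopies are admissible, so they extend continuously to the base points.

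The homotopies of Lemma 3.4(b) preserve $G\cup\{x_0\}$ and $G'\cup\{x_0'\}$. Hence
$$\tilde gJ'\tilde fJ\simeq\tilde g\tilde fJ\simeq J\simeq\mathrm{id}$$
through descending maps fixing $x_0$, and symmetrically. So $\tilde fJ$ is a descending equivalence, and Theorem 1.4 applies. ∎

3.3. *Application to normal forms.*

PROOF OF COROLLARY 1.7. Apply Theorem 1.6 with $\psi(z)=-|z|^2$ on $\mathbb R^k$, and with $\psi(z)=z$ on $\mathbb R$. In the second case, $z+\|y\|^2$ can be taken as a new coordinate in place of $z$.

Suppose that $|d\varphi|(x_0)>0$, and fix $\epsilon>0$. For small $s>0$, the map $\mathcal H(\cdot,s)$ in the definition of the weak slope sends a neighborhood $V$ of $x_0$ into $G(\epsilon)$. Since $X$ is an ANR, small balls $B(x_0,\delta)$ are contractible in $V$. For small $\delta$, the inclusion $G(\delta)\to G(\epsilon)$ is homotopic to $\mathcal H(\cdot,s)$, and hence to a constant. All these sets are nonempty, so the lower link is a point. ∎

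COROLLARY 3.5. *(1) The stable equivalence classes of tame strongly isolated points correspond bijectively to the homotopy types of countable CW complexes.*

*(2) If a strongly isolated point has a finite complex as its lower link, it is stably equivalent to an isolated critical point of a $C^\infty$ function on some $\mathbb R^n$.*

*(3) Let $x_0$ be tame and strongly isolated, and suppose it has arbitrarily small neighborhoods $V$ with $V\cap G$ simply connected. If the critical groups $H_j(G\cup\{x_0\},G;\mathbb Z)$ are $\mathbb Z$ for $j=k$ and $0$ otherwise, then $\varphi\oplus q$ has the normal form of Corollary 1.7(1).*

The connectivity hypothesis in (3) holds when $\operatorname{sad}(x_0)\ge3$ in the sense of [12].

PROOF. (1) A tame link $L$ is dominated by the separable ANR $G(\epsilon)$ for some $\epsilon$. So it has the homotopy type of a countable complex [21]. Conversely, each such type contains a countable locally finite polyhedron $L$, which we give a complete metric $d_L\le1$. The cone $L\times[0,\infty)/L\times0$, with distance $|s-s'|+\min\{s,s'\}\,d_L(a,a')$, is a complete separable ANR. For $L=\emptyset$ we take it to be a point. The functional $\varphi(a,s)=-s$ has weak slope at least $1$ off the vertex, and its lower link there is $L$. Now apply Theorem 1.6.

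(2) Take a smooth regular neighborhood, in a sphere $S^{n-1}$, of a finite polyhedron homotopy equivalent to $L$. Write its interior as $\{u<0\}$, where $u$ is smooth and $0$ is a regular value. Then $e^{-1/|z|^2}u(z/|z|)$ has $0$ as its only critical point, with lower link $L$.

(3) The link $L$ is dominated by a simply connected space, so it is simply connected. By excision, descending equivalences preserve the critical groups. Comparison with the cone shows that $L$ has the homology of $S^{k-1}$. The theorems of Hurewicz and Whitehead give $L\simeq S^{k-1}$. ∎

Critical groups alone do not classify, even for smooth functions. The links $S^2\vee S^4$ and $\mathbb CP^2$ give points with the same critical groups which are not stably equivalent.

## 4. The Morse lemma for functionals of class $(S)_+$.

The proof of Theorem 1.8 needs two lemmas. The first is the stability theorem of Anderson and Schori [1], adapted to submersions; for bundles, see Sakai [22]. The stopping time in the proof plays the part of their steering function.

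LEMMA 4.1. *Let $P$ be a Polish space over $\mathbb R$ which is locally homeomorphic over $\mathbb R$ to open subsets of $\mathbb R\times H$. Let $d$ be a complete compatible metric on $P$. Then there is a level-preserving homeomorphism $\Theta:P\times H\to P$ with $d(\Theta(z,w),z)\le1$.*

PROOF. We begin with two claims on variable products.

CLAIM 1. *Let $B$ be a metric space, $O\subseteq B\times H$ open, and $\chi\ge0$ continuous on $O$. Let $\mathcal U$ be a family of open sets with union $\{\chi>0\}$. There is a homeomorphism $O[\chi]\to O$ over $B$ which is the identity where $\chi=0$, and elsewhere sends $(z,w)$ into a member of $\mathcal U$ containing $z$.*

Replace the factor $H$ by the Fréchet space $F=L^2_{\rm loc}[0,\infty)$. Identify the part of $O[\chi]$ over $\{\chi>0\}$ with $\{\chi>0\}\times L^2(0,1)$. Let $d_\tau$ be the pseudometric $d_B+\|\cdot\|_{L^2(0,\tau)}$, and put
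$$a(z,\tau)=\sup_{V\in\mathcal U}\min\{1,\ d_\tau(z,(B\times F)\setminus V)\}.$$
This function is nondecreasing in $\tau$ and $1$-Lipschitz for $d_\tau$. It is positive for some $\tau$ exactly when $\chi(z)>0$. So the equation $\int_0^{T(z)}a(z,\tau)\,d\tau=1$ defines a continuous function $T:O\to[1,\infty]$, which is infinite exactly where $\chi=0$.

If $T(z)<\infty$ and $d_{T(z)}(z,z')=0$, then $T(z')=T(z)$, and $z,z'$ lie in a common member of $\mathcal U$. Send $(z,w)$ to the point obtained by inserting $w$ into the function component of $z$ at time $T(z)$, shifting the rest of that function by $1$. The inverse cuts out the interval $(T,T+1)$. Both maps are continuous over $\{\chi>0\}$. They extend continuously by the identity, because $T\to\infty$ at points where $\chi=0$. This proves Claim 1.

CLAIM 2. *There is a homeomorphism $Y[\chi+\chi']\cong(Y[\chi])[\chi']$ over $Y$ which is the identity where $\chi'=0$.*

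First let $Y=I$, $\chi(u)=u$ and $\chi'(u)=1-u$. By Claim 1, the right side is a trivial bundle with fibre $H$ over $[0,\frac12]$ and over $[\frac12,1]$. So it is trivial over $I$, and we can normalize the trivialization to be the identity at $u=1$. In general, use this homeomorphism at $u=\chi/(\chi+\chi')$ and scale it by $\chi+\chi'$. This proves Claim 2.

Take a locally finite partition of unity $(\chi_i)_{i\ge1}$ on $P$, with $\chi_i$ supported in a chart $O_i$. Put $P_0=P$ and $P_i=P[\chi_1+\dots+\chi_i]$. By Claim 1, the part of $P_{i-1}$ over $O_i$ is again a chart. Claims 2 and 1 therefore give level-preserving homeomorphisms $\Theta_i:P_i\to P_{i-1}$ which are the identity over $\{\chi_i=0\}$ and move the base point in $P$ by less than $2^{-i}$.

The composite $\Theta=\Theta_1\Theta_2\cdots$ is locally finite on $P[1]\cong P\times H$. In the other direction, the base points of $\Theta_n^{-1}\cdots\Theta_1^{-1}(z)$ converge uniformly in $z$. By local finiteness of $(\chi_i)$, this sequence of maps is locally eventually constant. Its limit is a continuous inverse of $\Theta$. ∎

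Now let $\varphi$ be as in Theorem 1.8. Take for $X$ a closed ball about $0$ on which the hypotheses hold and $\varphi'$ is bounded. By $(S)_+$, any sequence in $X$ with $\varphi'(x_n)\to0$ has a convergent subsequence. So $0$ is strongly isolated, with $r_0$ smaller than the radius of $X$. Use the notation of Section 3.1, and let $\Gamma\subseteq N$ be the graph of $\varphi$. Control $N^*$ and $\Gamma^*=\Gamma\setminus\{0\}$ by $(0,\gamma)$.

LEMMA 4.2. *There is a controlled homotopy in $N^*$ which starts at the identity, fixes $\Gamma^*$ pointwise, and ends in $\Gamma^*$.*

PROOF. Let $(\xi_i)$ be dense in the unit sphere of $E^*$. Choose linearly independent unit vectors $v_n$ with $\xi_i(v_n)=0$ for $i\le n$. Let $v(\tau)$, $\tau\ge1$, be their normalized piecewise linear interpolation. Then $\xi_i(v(\tau))=0$ for $\tau\ge i$, and $v(\tau)\rightharpoonup0$ as $\tau\to\infty$.

Let $x_n\to x$ in $U$, $\tau_n\to\infty$, and $s_n\to s$ in $(0,r]$. Then $x_n+s_nv(\tau_n)$ tends weakly to $x$, and no subsequence converges strongly. Since $\varphi'$ is bounded and of class $(S)_+$,
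$$\liminf_n\,\langle\varphi'(x_n+s_nv(\tau_n)),v(\tau_n)\rangle>0.\tag{4.1}$$
Integration along the segment and Fatou's lemma give
$$\liminf_n\,\varphi(x_n+s_nv(\tau_n))>\varphi(x).\tag{4.2}$$

By (4.2), there are $\tau_0$ and a neighborhood $V$ of $0$ in $N$ such that $\varphi(x+rv(\tau))>t$ for $(x,t)\in V$ and $\tau\ge\tau_0$. Near each point of $V\setminus\Gamma$, the following also hold for all large $\tau$:

(a) for some $\delta>0$, the function $s\mapsto\varphi(x+sv(\tau))-t$ is negative on $[0,\delta]$ and strictly increasing on $[\delta,r]$;

(b) $\|x+sv(\tau)\|\ge\|x\|/2-|t|$ for all $s$.

Property (a) follows from continuity and (4.1). For (b) near a point with $x\ne0$, choose $\xi_i$ with $\xi_i(x)>\|x\|/2$. At a point with $x=0$ we have $t>0$, so the right side of (b) is negative nearby.

A partition of unity gives a continuous function $\tau(z)\ge\max\{\tau_0,1/\omega(z)\}$ on $V\setminus\Gamma$ for which (a) and (b) hold at $z$. The function in (a) then has a unique zero $s(z)\in(0,r)$, which depends continuously on $z$. Put
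$$k_\theta(z)=\big(x+\theta s(z)v(\tau(z)),\ t\big)\ \text{ on }V\setminus\Gamma,\qquad k_\theta(z)=z\ \text{ on }V\cap\Gamma.$$
If $z_n\in V\setminus\Gamma$ converges to a point of $\Gamma$, then $\tau(z_n)\to\infty$, and (4.2) forces $s(z_n)\to0$. So $k$ is continuous, also at $0$. After shrinking $V$, it has values in $N$, and $k_1$ has values in $\Gamma$. By (b), it maps $V\cap N^*$ into $N^*$, and $k_{\theta_n}(z_n)\to0$ implies $z_n\to0$. ∎

PROOF OF THEOREM 1.8. By the inverse function theorem, $\Gamma^*$ is locally homeomorphic over $\mathbb R$ to open subsets of the product of $\mathbb R$ with a hyperplane of $E$. Such a hyperplane is homeomorphic to $H$. Thus $\Gamma^*$ is a fibred ANR, and Lemma 4.2 and Theorem 2.3 give $\Gamma^*\approx N^*$.

Apply Lemma 4.1 to $\Gamma^*$, with a complete metric that dominates $|\log\rho(x)-\log\rho(x')|$. This gives a controlled homeomorphism $\Gamma^*\times H\to\Gamma^*$. Hence there is a controlled homeomorphism between full subsets of $\Gamma^*$ and $N^*\times H$. It extends to a level-preserving homeomorphism between neighborhoods of the origin in $\Gamma$ and $N[\gamma]$. Since $\Gamma$ with its level is $U$ with $\varphi$, Proposition 3.2 gives the first assertion. The second follows from Theorem 1.6. ∎

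Thus, under the hypotheses of Theorem 1.8, the normal forms of Corollary 1.7 hold for $\varphi$ itself. We finish with the notion of non-degeneracy used for Morse theory in Banach spaces (see, for instance, [2, Definition 1.1]), which involves no Hessian.

COROLLARY 4.3. *Let $\varphi$ be as in Theorem 1.8. Suppose there is a bounded hyperbolic operator $A$ on $E$, with unstable space of finite dimension $k$, such that near $0$ the functional $\varphi$ is strictly decreasing along the nonconstant orbits of $e^{\tau A}$. Then there is a homeomorphism $h$ from a neighborhood of $0$ in $\mathbb R^k\times H$ onto a neighborhood of $0$ in $E$, with $h(0)=0$, such that*
$$\varphi(h(z,y))=\|y\|^2-|z|^2.$$

PROOF. Write $E=E_-\oplus E_+$, with $E_-$ unstable and $E_+$ stable. Choose an equivalent norm $\max\{\|x_-\|,\|x_+\|\}$ such that, along orbits, a nonzero $\|x_-\|$ strictly increases and $\|x_+\|$ does not increase. Near $0$ we have $\varphi\ge0$ on $E_+$ and $\varphi<0$ on $E_-\setminus\{0\}$.

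For small $\epsilon$, let $S_\epsilon$ be the sphere of radius $\epsilon$ in $E_-$. By compactness there is $\delta\in(0,\epsilon)$ such that $x_-+x_+\in G(2\epsilon)$ whenever $x_-\in S_\epsilon$ and $\|x_+\|\le\delta$.

The map $x\mapsto\epsilon x_-/\|x_-\|$ sends $G(\delta)$ to $S_\epsilon$, and it is homotopic in $G(2\epsilon)$ to the inclusion. To see this, follow the flow until $\|x_-\|=\epsilon$, shrink $x_+$ to $0$, flow back in $E_-$ for the same time, and move radially to $S_\epsilon$. On a smaller sphere $S_{\epsilon'}\subseteq G(\delta)$, this map is the radial homeomorphism.

Repeating the construction with decreasing radii gives a diagram (1.1) between the sets $G(\epsilon)$ and the constant sequence $S^{k-1}$. The conclusion follows from Corollary 1.7 and Theorem 1.8. ∎
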